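# Optimal size of mean-field models for quadratic integrate-and-fire neurons with Cauchy noise and non-Cauchy heterogeneities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many ordinary differential equations are needed to reproduce the firing rate of an infinite population of quadratic integrate-and-fire neurons with Cauchy noise, given the total current that drives it. The $n$ complex equations of Pyragas and Pyragas for $q$-Gaussian and flat heterogeneities cannot be replaced by any smaller exact model, even for weak currents. As approximations to normal and uniform heterogeneities, however, they have errors of order at least $1/n$ and $1/n^2$. We construct models of the same size whose relative error is exponentially small for all currents and all times. We also prove that no nonlinear model has a better exponential rate when currents of every amplitude are admitted. For normal heterogeneity, the optimal gain per complex equation is asymptotically the factor $9.28903\ldots$, at every positive noise intensity. For uniform heterogeneity, it is an explicit function of the ratio of noise to heterogeneity.

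*Keywords:* Mean-field reduction; Cauchy noise; Quadratic integrate-and-fire neurons; Lower bounds; Rational approximation

## 1. Introduction

A neural mass model replaces a large population of cells by a few variables. Its usefulness depends on how many variables it has and how accurately it responds to the currents it receives. For quadratic integrate-and-fire (QIF) neurons with Cauchy heterogeneity, the Ott–Antonsen method [2] gives an exact description by one complex equation [3,4]. This remains true in the presence of Cauchy white noise [5,6].

Other heterogeneities are usually treated by replacing their density with a rational function, each pair of poles contributing one complex equation [7–11]. A multi-ensemble reduction for phase oscillators with arbitrary parameter distributions has also been proposed [12]. Pyragas and Pyragas [1] derived exact systems of $n$ complex equations for QIF neurons with Cauchy noise and either $q$-Gaussian or flat heterogeneity of index $n$. They used these systems, with $n=10$, to describe populations with normal and uniform heterogeneity.

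These constructions say how many equations suffice. They leave open whether different variables, possibly nonlinear ones, would do better. Obstructions are known for particular closures, such as truncations of circular cumulants [13], but we know of no lower bound for these populations that covers arbitrary differential equations.

In this paper we prove such bounds and construct models that attain their exponential rates. We treat the population as a block that converts the total current into a firing rate. We show that the systems of Ref. [1] are minimal among exact models. For normal and uniform heterogeneity, they need at least of order $1/\varepsilon$ and $1/\sqrt\varepsilon$ variables to reach relative error $\varepsilon$ for all currents. The optimal number is asymptotic to a constant times $\ln(1/\varepsilon)$, and we find both constants. The lower bounds for approximate models use currents of unrestricted amplitude, whereas the bound for exact models does not.

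Several tools are borrowed. The use of the Borsuk–Ulam theorem against nonlinear approximation follows Ref. [14]. Our design of currents by the Schur algorithm is analogous to Shinnar–Le Roux pulse design in magnetic resonance [15]. Hankel singular values are the standard measure of reducibility for linear systems [16,17], and rational approximation is an established way to compute the Cauchy-smoothed normal density [18]. The two constants come from classical extremal problems [19,20]. Our contribution is to show that these linear quantities govern the full nonlinear response of the population, against all nonlinear models.

Section 2 defines the models and their error. Section 3 gives bounds for general heterogeneity. Sections 4 and 5 apply them to the two families of Ref. [1] and their limits, and Section 6 concludes.

## 2. Model and problem formulation

With the membrane time constant set to one, the neurons obey
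$$\dot V_i=V_i^2+\eta_i+I(t)+\Gamma\xi_i(t),$$
with reset from $+\infty$ to $-\infty$. The $\xi_i$ are independent standard Cauchy white noises, $\Gamma>0$, and the quenched currents $\eta_i$ have distribution $\mu$. The common current $I(t)$ may be any bounded piecewise continuous function. In Ref. [1] it equals $-JS(t)$, where $\tau_s\dot S=-S+R$. This synaptic equation can be appended to any model below, and we do not count it.

Our starting point is the thermodynamic limit derived in Sec. 3 of Ref. [1]. With $p=\Gamma+i\eta$, it reads
$$\dot w(t,p)=p+i\,[I(t)-w^2(t,p)],\qquad R(t)=\frac1\pi\int \operatorname{Re}w(t,\Gamma+i\eta)\,\mu(d\eta).\tag{1}$$
The population starts from its stationary state for $I=0$, namely $w(0,p)=w_0(p)=\sqrt{-ip}$ with the principal branch.

A **model of dimension $d$** is a system
$$\dot z=F(z,I(t)),\qquad z(0)=z_0\in\mathbb R^d,\qquad \hat R(t)=\Phi(z(t),I(t)),$$
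where $F$ is locally Lipschitz, $\Phi$ is arbitrary, and the solution exists for every current. The model has **error at most $\varepsilon$** if
$$|\hat R(t)-R(t)|\le\varepsilon R(t)\quad\text{for all currents }I\text{ and all }t\ge0.$$
It is exact if this holds with $\varepsilon=0$. We write $\varepsilon_d$ for the infimum of the errors of all models of dimension $d$.

The answer is expressed through two functions,
$$h(\lambda)=\frac1\pi\int\frac{\Gamma\,\mu(d\eta)}{\Gamma^2+(\lambda-\eta)^2},\qquad \varphi(t)=\int e^{-(\Gamma+i\eta)t}\mu(d\eta).$$
The first is the heterogeneity smoothed by the noise. It is real analytic and satisfies $h(\lambda)\ge c/(1+\lambda^2)$. We assume throughout that $h(\lambda)=O(\lambda^{-2})$, which holds for the Cauchy distribution and whenever $\mu$ has finite variance. The positive constants $c,C$ may depend on $\mu$, $\Gamma$ and fixed auxiliary exponents, but not on the dimension or the error.

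For a function $\psi$ on $[0,\infty)$, let $H_\psi$ be the Hankel operator on $L^2(0,\infty)$ with kernel $\psi(t+s)$. Its singular values are $s_1(H_\psi)\ge s_2(H_\psi)\ge\cdots$. The degree of a rational function is the larger of the degrees of its numerator and denominator in lowest terms.

The two families of Ref. [1] are obtained by writing $\eta=\bar\eta+\Delta\zeta$ and giving $\zeta$ one of the densities
$$g_n(\zeta)\propto(1+\beta_n\zeta^2)^{-n},\quad\beta_n=2^{1/n}-1,\qquad\text{or}\qquad G_n(\zeta)\propto(1+\zeta^{2n})^{-1}.$$
As $n\to\infty$, the $q$-Gaussian density $g_n$ tends to a normal density, and the flat density $G_n$ tends to the uniform density on $[-1,1]$.

## 3. Bounds for Cauchy noise and general heterogeneity

### 3.1. Models built from poles

Equation (1) makes sense for every $p$ with $\operatorname{Re}p>0$. Write $iw=\dot\Psi/\Psi$, where $\ddot\Psi=(ip-I)\Psi$. Then
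$$\frac{d}{dt}\big(|\Psi|^2\operatorname{Re}w\big)=|\Psi|^2\operatorname{Re}p.$$
Hence $\Psi$ never vanishes, and $w(t,\cdot)$ is analytic with positive real part in the right half-plane.

The difference $D=w-w_0$ satisfies
$$\dot D=iI-2iw_0D-iD^2.\tag{2}$$
For real $p$ we have $\operatorname{Re}(2iw_0)=\sqrt{2p}$, so $|D|\le1$ at all times once $\sqrt{2p}>1+\sup|I|$. Thus $w/p\to0$ as $p\to+\infty$, and the Herglotz representation has no linear term:
$$w(t,p)=iy_t+\int e_\lambda(p)\,\nu_t(d\lambda),\qquad e_\lambda(p)=\frac{1+\lambda^2}{p-i\lambda}-i\lambda.\tag{3}$$
Here $y_t$ is real and $\nu_t$ is a finite positive measure.

**Lemma 1.** *Let $\hat h$ be a real rational function of degree at most $2n$ with $|\hat h-h|\le\varepsilon h$ on $\mathbb R$. Then there is a model with at most $n$ complex variables and error at most $\varepsilon$.*

*Proof.* The function $\hat h$ has no real poles and is $O(\lambda^{-2})$. Its partial fraction expansion can therefore be written as
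$$\hat h(\lambda)=\frac1\pi\operatorname{Re}\sum_k\sum_{j=0}^{m_k-1}c_{kj}\,\partial_p^j\frac1{p-i\lambda}\Big|_{p=p_k},\tag{4}$$
with $\operatorname{Re}p_k>0$, $\sum m_k\le n$ and $\sum c_{k0}$ real.

Take the variables $\partial_p^jw(t,p_k)$ for $j<m_k$. Differentiating (1) in $p$ gives a closed polynomial system for them. Define
$$\hat R=\frac1\pi\operatorname{Re}\sum_{k,j}c_{kj}\,\partial_p^jw(t,p_k).$$
The purely imaginary constants in (3) drop out because $\sum c_{k0}$ is real. Thus
$$\hat R=\int(1+\lambda^2)\hat h\,d\nu_t,\qquad R=\int(1+\lambda^2)h\,d\nu_t,$$
and the claim follows from $\nu_t\ge0$. ∎

We call this a **pole model of order $n$**. For simple poles it is
$$\dot W_k=p_k+i\,[I(t)-W_k^2],\qquad \hat R=\frac1\pi\operatorname{Re}\sum_{k=1}^nc_kW_k.\tag{5}$$

Convolution with the Cauchy kernel of width $\Gamma$ replaces each $p_k$ in (4) by $p_k+\Gamma$, and so preserves the degree. The systems of Ref. [1] are the pole models with $\hat h=h$, up to scaling of the variables.

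### 3.2. Exact models

**Theorem 1.** *An exact model of dimension $d$ exists if and only if $h$ is rational of degree at most $d$. The condition remains necessary if exactness is required only for $|I|\le I_0$, however small $I_0>0$ is.*

*Proof.* Sufficiency follows from Lemma 1, since the degree of a rational $h$ is even.

For necessity, use (2) and $|e^{-2iw_0t}|\le1$. On any fixed time interval, uniformly in $\eta$, the function $D$ differs from the solution of the linearized equation by $O(\sup|I|^2)$. Hence
$$R(t)=R(0)+\int_0^t\chi(t-s)I(s)\,ds+O(\sup|I|^2),\qquad \chi(t)=\frac1\pi\int\operatorname{Re}\big(ie^{-2iw_0t}\big)\,d\mu.$$

Suppose the translates $\chi(\cdot+s)$, $s\ge0$, span a space of dimension greater than $d$. Then there are narrow rectangular pulses $u_0,\dots,u_d$ in some interval $[0,T]$ whose linear responses are linearly independent on a later interval $[T,T']$. For a unit vector $b\in\mathbb R^{d+1}$, apply the current $a\sum b_ju_j$. If $a>0$ is small enough, then for every $b$ the rates produced by $b$ and $-b$ differ somewhere on $(T,T']$.

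The model state $z(T)\in\mathbb R^d$ is continuous in $b$. By the Borsuk–Ulam theorem, it is the same for some pair $\pm b$. The model then gives the same output after time $T$ for both currents, which contradicts exactness.

The translates therefore span a space of dimension at most $d$. Translation acts on this space by a matrix exponential, so the Laplace transform $\tilde\chi$ is a real rational function of degree at most $d$.

For $s>0$, the function $\operatorname{Re}[i/(s+2i\sqrt E)]$ is bounded and harmonic in $\operatorname{Im}E<0$. Its boundary value at $E=\lambda$ is $2\sqrt\lambda/(s^2+4\lambda)$ for $\lambda>0$ and zero for $\lambda<0$. Applying the Poisson formula at $E=\eta-i\Gamma$ and averaging over $\mu$ gives
$$\tilde\chi(s)=\frac2\pi\int_0^\infty\frac{h(\lambda)\sqrt\lambda}{s^2+4\lambda}\,d\lambda.$$
This identity extends to $\operatorname{Re}s>0$. Letting $s\to i\omega$ with $\omega>0$, we obtain
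$$h(\omega^2/4)=-\frac4\omega\operatorname{Im}\tilde\chi(i\omega).$$
The right side is an even rational function of $\omega$ of degree at most $2d$. So $h$ is rational of degree at most $d$ on $(0,\infty)$, and by analyticity on all of $\mathbb R$. ∎

### 3.3. Approximate models

A small error in the rate need not imply a small error in the linear response. For approximate models we therefore work with the nonlinear dynamics directly.

**Theorem 2.** *Suppose a model of dimension $d$ has error at most $\varepsilon\in(0,1)$, and put $N=\lfloor d/2\rfloor+1$.*

*(a) If $\mu$ has finite variance, then*
$$\Gamma\,s_N(H_\varphi)\le\varepsilon\,[1+2\ln(1/\varepsilon)].\tag{6}$$

*(b) If $\mu$ has finite moments of all orders, then for each $\sigma\in(0,1)$ there is a pole model of order $N$ with error at most $C\varepsilon^\sigma$. The constant $C$ depends only on $\mu$, $\Gamma$ and $\sigma$.*

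The idea is to write a prescribed pattern into the population and read it out later. A model with too few variables must confuse some pattern with its negative. For a large number $K$, we use the coordinates
$$v=w/K,\qquad \alpha=\frac{1-v}{1+v},\qquad|\alpha|<1.$$

**Lemma 2.** *Let $\mathcal S$ be the unit sphere of a finite-dimensional subspace of $L^2(0,T)$. For $g\in\mathcal S$ put*
$$f_g(p)=\frac1{2\sqrt T}\int_0^Tg(s)e^{-ps}\,ds.$$
*There are numbers $K_j\to\infty$ and step currents $I_{j,g}$ with the following properties. For each $j$, the number of steps is fixed, and their heights and durations are continuous in $g$. The value of $\alpha$ at the end of $I_{j,g}$, computed with $K=K_j$, tends to $f_g(\Gamma+i\eta)$ uniformly for $g\in\mathcal S$ and bounded $\eta$.*

*Proof.* We use two kinds of step. All limits are taken as $K\to\infty$ and are uniform for bounded $\eta$ and bounded step parameters.

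*Free step.* Let $I=K^2$ and
$$\kappa=\sqrt{K^2-ip}=K-\frac{ip}{2K}+O(K^{-3}).$$
During a time $t_K$, Eq. (1) multiplies $(\kappa-w)/(\kappa+w)$ by $e^{-2i\kappa t_K}$. Given $t\ge0$ and $\theta$ in a bounded interval, choose
$$t_K=\frac{2\pi(\lceil K^2t/\pi\rceil+m_0)-\theta}{2K}=Kt+O(1/K),$$
where the fixed integer $m_0$ makes $t_K$ positive. Since $\kappa/K\to1$, this step converges uniformly on the closed disk to
$$\alpha\mapsto e^{i\theta}e^{-pt}\alpha.\tag{7}$$
Taking $t=0$ gives all rotations.

*Kick.* Apply $I=bK^3$ for a time $K^{-2}$. In the time variable $K^2t$, the equation for $v$ has right side $ib+pK^{-3}-iv^2/K$. The step therefore converges locally uniformly to $v\mapsto v+ib$. For $b=2\tan\vartheta$ with $|\vartheta|<\pi/2$, this map is
$$\alpha\mapsto e^{-2i\vartheta}\frac{\alpha+a}{1+\bar a\alpha},\qquad a=-ie^{i\vartheta}\sin\vartheta.$$
Precede it with multiplication by $-ie^{i\vartheta}$ and follow it with multiplication by $ie^{i\vartheta}$. The result is the dilation $v\mapsto v(1-\sin\vartheta)/(1+\sin\vartheta)$.

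We can thus realize every map $v\mapsto\ell v+ib$ with $\ell>0$, using steps that depend continuously on $(\ell,b)$. For $|a|<1$, let $M_a$ be this map with $\ell+ib=(1-a)/(1+a)$, written in the coordinate $\alpha$. It is an automorphism of the disk with $M_a(0)=a$.

*Schur algorithm.* Extend $g$ by zero, fix $\tau>0$, and define the polynomial
$$P_0(x)=\frac1{2\sqrt T}\sum_{k\ge0}x^k\int_{k\tau}^{(k+1)\tau}g(s)\,ds.$$
Since $\|g\|_{L^1}\le\sqrt T$, we have $|P_0|\le1/2$ on the closed disk and $|P_0(e^{-p\tau})-f_g(p)|\le|p|\tau/2$. Set
$$a_k=P_k(0),\qquad P_{k+1}(x)=M_{a_k}^{-1}(P_k(x))/x.$$
By the maximum principle, each $P_k$ maps the closed disk into the open disk. Each $a_k$ is continuous in $g$.

Initially $\alpha\to1$. For $k=L-1,\dots,0$, apply first (7) with $t=\tau$ and $\theta=0$, and then $M_{a_k}$. With $x=e^{-p\tau}$, the limiting result is
$$M_{a_0}\big(xM_{a_1}(\cdots xM_{a_{L-1}}(x)\cdots)\big).$$
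As a function of $x$ in the disk, this is bounded by one and differs from $P_0(x)$ by $O(x^L)$. By the Schwarz lemma, the difference is at most $2|x|^L=2e^{-\Gamma\tau L}$.

To obtain accuracy $1/j$ for $|\eta|\le j$, choose $\tau$ small, then $L$ large, and finally $K_j\ge j$ large. ∎

**Lemma 3.** *Let $\mu$ have finite variance, and let a model of dimension $d$ have error at most $\varepsilon$. Then every complex subspace of $L^2(0,T)$ of dimension $N>d/2$ contains a unit vector $g$ such that*
$$\Big|\int_0^T\varphi(t+s)g(s)\,ds\Big|\le2\sqrt T\,\varepsilon\quad\text{for all }t\ge0.\tag{8}$$

*Proof.* The unit sphere of the subspace has dimension $2N-1\ge d$, and the model state at the end of $I_{j,g}$ is continuous in $g$. By the Borsuk–Ulam theorem, this state is the same for some pair $\pm g_j$. Passing to a subsequence, assume that $g_j\to g$.

Continue both currents with the same free step, with parameters $(t,\theta)$. The model outputs agree, so the true rates at the end satisfy
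$$|R_+-R_-|\le\varepsilon(R_++R_-).$$
Harnack's inequality gives $\operatorname{Re}v(\Gamma+i\eta)\le C(1+\eta^2)\operatorname{Re}v(\Gamma)$. Hence Lemma 2 and dominated convergence yield
$$\frac{\pi R_\pm}{K_j}\to A_\pm(\theta)=\int\operatorname{Re}\frac{1\mp e^{i\theta}e^{-pt}f_g(p)}{1\pm e^{i\theta}e^{-pt}f_g(p)}\,d\mu.$$
Therefore $|A_+-A_-|\le\varepsilon(A_++A_-)$ for every $\theta$.

Each $A_\pm$ has mean one in $\theta$. Its coefficient of $e^{i\theta}$ is $\mp Z(t)$, where
$$Z(t)=\int e^{-pt}f_g(p)\,d\mu=\frac1{2\sqrt T}\int_0^T\varphi(t+s)g(s)\,ds.$$
It follows that $|Z(t)|\le\varepsilon$, which is (8). ∎

*Proof of Theorem 2(a).* Let $H^T$ be the compression of $H_\varphi$ to $L^2(0,T)$. Apply Lemma 3 to the span of its first $N$ right singular vectors. This gives $s_N(H^T)\le\|H^Tg\|\le2T\varepsilon$. Since $|\varphi(t)|\le e^{-\Gamma t}$, the Hilbert–Schmidt norm of $H_\varphi-H^T$ is at most $e^{-\Gamma T}/\Gamma$. Taking $T=\Gamma^{-1}\ln(1/\varepsilon)$ proves (6). ∎

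For part (b) we use the Adamyan–Arov–Krein theorem [16]. It states that a compact Hankel operator $H$ has a unique nearest Hankel operator of rank at most $n$, at distance $s_{n+1}(H)$ in operator norm. By Kronecker's theorem [16], the kernel of that operator is $\psi_n(t+s)$, where $\psi_n$ is a decaying exponential polynomial whose Laplace transform has degree at most $n$.

**Lemma 4.** *Let $\psi$ be continuous and integrable, and let $H_\psi$ have summable singular values $s_k$. There is a rational function $Q_n$ of degree at most $n$ such that, for all real $\lambda$,*
$$\Big|\int_0^\infty\psi(t)e^{i\lambda t}dt-Q_n(\lambda)\Big|\le4n\,s_{n+1}+2\sum_{k>n}s_k.\tag{9}$$
*If $\psi$ is real, then $\operatorname{Re}Q_n$ is even on $\mathbb R$.*

*Proof.* Put $Q_n(\lambda)=\int_0^\infty\psi_n(t)e^{i\lambda t}dt$. The first $2n$ singular values of $H_{\psi-\psi_n}$ are at most $s_{n+1}$, and for $j>2n$ the $j$th is at most $s_{j-n}$. So its trace norm is at most half the right side of (9).

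The operator with continuous kernel $e^{i\lambda t}(\psi-\psi_n)(t+s)e^{i\lambda s}$ has the same trace norm. Its trace is the integral over the diagonal, which equals half the difference on the left of (9). This proves the inequality. If $\psi$ is real, uniqueness makes $\psi_n$ real, so $\operatorname{Re}Q_n$ is even. ∎

*Proof of Theorem 2(b).* Put $\psi=\varphi-\varphi''$ and $s_k=s_k(H_\psi)$. Every derivative of $\psi$ is $O(e^{-\Gamma t})$. Replace the kernel by its Taylor polynomials in $t$ of degree $m-1$ on $l$ equal parts of $[0,\sqrt l]$, and by zero for $t>\sqrt l$. This gives an operator of rank at most $ml$ with error $O(l^{-m/2})$. Hence $s_k$ decays faster than every power of $k$.

Repeat the proof of part (a) with the singular vectors of the compression of $H_\psi$. The resulting function $Z$ satisfies $|Z|\le\varepsilon$ and $|Z^{(m)}|\le\frac12\int|p|^md\mu$. The Landau–Kolmogorov inequality on the half-line,
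$$\|Z''\|_\infty\le C_m\|Z\|_\infty^{1-2/m}\|Z^{(m)}\|_\infty^{2/m},$$
shows that $H_\psi g=2\sqrt T(Z-Z'')$ is uniformly $O(\sqrt T\varepsilon^{1-2/m})$. With the same $T$ as before, $s_N\le C\varepsilon^{\sigma}$ for every fixed $\sigma<1$.

Take $n=N-1$. For $k\ge N$ we have $s_k\le s_N^{\sigma}s_k^{1-\sigma}\le Cs_N^\sigma k^{-2}$. The right side of (9) is therefore at most $C\varepsilon^{\sigma^2}$. Integration by parts gives
$$\operatorname{Re}\int_0^\infty\psi(t)e^{i\lambda t}dt=\pi(1+\lambda^2)h(\lambda)-\Gamma.$$
Thus $\hat h=(\Gamma+\operatorname{Re}Q_n)/[\pi(1+\lambda^2)]$ has degree at most $2N$ and satisfies $|\hat h-h|\le C\varepsilon^{\sigma^2}h$. Since $\sigma<1$ is arbitrary, Lemma 1 completes the proof. ∎

We record one more consequence of (7). Suppose that a population with heterogeneity $\tilde\mu$ reproduces the rate for $\mu$ with error $\varepsilon$, and that both distributions have finite variance. A single free step from rest gives $\alpha\to e^{i\theta}e^{-pt}$. Comparing first Fourier coefficients as in Lemma 3 yields
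$$\varepsilon\ge|\tilde\varphi(t)-\varphi(t)|\quad\text{for every }t>0.\tag{10}$$

## 4. Optimal models for $q$-Gaussian and normal heterogeneity

Let $E_m$ be the least uniform error in approximating $e^{-y}$ on $[0,\infty)$ by a real rational function of degree at most $m$. Gonchar and Rakhmanov [19] proved that
$$E_m^{1/m}\to\varrho_G=1/9.28902549\ldots,$$
the number known as Halphen's constant.

**Theorem 3.** *Fix $\Gamma,\Delta>0$.*

*(a) For heterogeneity $g_n$, the least dimension of an exact model is $2n$.*

*(b) As a model for the limiting normal heterogeneity, the system of Ref. [1] has error at least $c/n$ for all large $n$.*

*(c) For normal heterogeneity, $\lim_{d\to\infty}\varepsilon_d^{2/d}=\varrho_G$.*

*Proof.* (a) The density $g_n$ has degree $2n$, and hence so does $h$. Apply Theorem 1.

(b) Writing $g_n$ as a mixture of normal densities shows that its characteristic function is $\mathbb E\exp[-t^2/(4\beta_nX)]$, where $X$ has the standard gamma distribution of shape $n-\frac12$. At $t=2\sqrt{\ln2}$ this equals $\mathbb Ee^{-Y}$ with $Y=\ln2/(\beta_nX)$. The gamma moments give
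$$\mathbb EY=1+\frac{3-\ln2}{2n}+O(n^{-2}),\qquad \mathbb E(Y-1)^2=\frac1n+O(n^{-2}),$$
and $\mathbb E|Y-1|^3=O(n^{-3/2})$. Hence $\mathbb Ee^{-Y}-e^{-1}\sim-(2-\ln2)/(2en)$. Now use (10) at time $2\sqrt{\ln2}/\Delta$.

(c) A shift of $\mu$ translates $h$ and leaves the singular values unchanged. A common rescaling of $\eta$ and $\Gamma$ rescales $h$ and multiplies the singular values by a constant. We may therefore take $\mu$ to be standard normal.

*Construction.* Let $r_m$ be the best approximant of degree $m$ to $e^{-y}$. For large $m$ put $l=\lceil3m/\ln m\rceil$ and
$$\tilde r(y)=\frac{r_m(y)}{1+(y/m^2)^l}.$$
For $y\ge0$ we have
$$(1+y)|\tilde r(y)-e^{-y}|\le(1+m^2)E_m+(1+y)y^le^{-y}m^{-2l}.$$
The last term is at most $2(l+1)!\,m^{-2l}\le2m^{-l}\le2e^{-3m}$. Since $e^{-3}<\varrho_G$, the whole bound is $\varrho_G^{m+o(m)}$.

Let $\hat h$ be the convolution of $\tilde r(\eta^2/2)/\sqrt{2\pi}$ with the Cauchy kernel of width $\Gamma$. It has degree at most $2(m+l)=2m+o(m)$, and
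$$|\hat h(\lambda)-h(\lambda)|\le\frac{\varrho_G^{m+o(m)}}{1+\lambda^2}.$$
Since $h\ge c/(1+\lambda^2)$, Lemma 1 gives $\varepsilon_{2n}\le\varrho_G^{n+o(n)}$.

*Lower bound.* Let $H_0$ have kernel $e^{-(t+s)^2/2}$ and singular values $s_k^0$. A Hankel operator with kernel $\int f(\eta)e^{-i\eta(t+s)}d\eta$ has norm at most $2\pi\|f\|_\infty$. For $f(\eta)=r_n(\eta^2/2)-r_n(\infty)$ its rank is at most $n$, by the residue theorem. As $|r_n(\infty)|\le E_n$, it follows that $s_{n+1}^0\le CE_n$.

Next apply Lemma 4 to $\psi(t)=e^{-t^2/2}$. The real part of its transform is $\sqrt{\pi/2}\,e^{-\lambda^2/2}$. The function $\operatorname{Re}Q_n$ is even, so it is rational of degree at most $n$ in $\lambda^2/2$. Consequently
$$\sqrt{\pi/2}\,E_n\le6n\,s_{n+1}^0+2\sum_{k>2n}s_k^0\le6n\,s_{n+1}^0+\varrho_G^{2n+o(n)}.$$
This proves that $s_{n+1}^0=\varrho_G^{n+o(n)}$.

Finally, $H_\varphi$ is $H_0$ multiplied on both sides by $e^{-\Gamma t}$. Compress both operators to $L^2(0,T)$ with $T=3\sqrt n$. This changes $H_0$ by at most $Ce^{-T^2/2}$ in norm, so
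$$s_{n+1}(H_\varphi)\ge e^{-6\Gamma\sqrt n}\big(s_{n+1}^0-Ce^{-9n/2}\big)=\varrho_G^{n+o(n)}.$$
Inequality (6) now gives $\varepsilon_{2n+1}\ge\varrho_G^{n+o(n)}$. Together with $\varepsilon_{2n+1}\le\varepsilon_{2n}$, this proves (c). ∎

Thus the least dimension that achieves error $\varepsilon$ for normal heterogeneity is
$$d(\varepsilon)\sim\frac{2\ln(1/\varepsilon)}{\ln(1/\varrho_G)}\approx0.897\,\ln(1/\varepsilon),\qquad\varepsilon\to0.$$
Asymptotically, each decimal digit of accuracy costs slightly more than one complex equation.

## 5. Optimal models for flat and uniform heterogeneity

Define
$$A=\sqrt{\Gamma^2+\Delta^2},\qquad r=\frac\Delta{A+\Gamma},\qquad k=\Big(\frac{1-r}{1+r}\Big)^2=\Big(\frac\Gamma{A+\Delta}\Big)^2,$$
and
$$\varrho_U=\exp\Big[-2\pi\,\frac{\mathbf K(k)}{\mathbf K(\sqrt{1-k^2})}\Big],$$
where $\mathbf K(k)$ is the complete elliptic integral of the first kind with modulus $k$.

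We use two known results on Blaschke products $B(u)=\prod_j(u-u_j)/(1-\bar u_ju)$, where $|u_j|<1$.

* **Zolotarev's theorem** (see Ref. [20], after a Cayley transform). The minimum of $\max_{[-r,r]}|B|^2$ over products of degree at most $n$ lies between $\varrho_U^n$ and $4\varrho_U^n$. It is attained by a product with $n$ zeros in $[-r,r]$, given explicitly by elliptic functions.
* **The Fisher–Micchelli theorem** [21]. The Kolmogorov $n$-width in $L^2(-r,r)$ of the unit ball of $H^\infty$ of the disk equals the least $L^2(-r,r)$ norm of a Blaschke product of degree at most $n$.

**Theorem 4.** *Fix $\Gamma,\Delta>0$.*

*(a) For heterogeneity $G_n$, the least dimension of an exact model is $2n$.*

*(b) As a model for the limiting uniform heterogeneity, the system of Ref. [1] has error at least $c/n^2$ for all large $n$.*

*(c) For uniform heterogeneity of half-width $\Delta$ and all $n\ge1$,*
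$$c\,n^{-4}\varrho_U^n\le\varepsilon_{2n+1}\le\varepsilon_{2n}\le C\,n^3\varrho_U^n.$$

*Proof.* (a) The density $G_n$ has degree $2n$, so Theorem 1 applies.

(b) Let $Y$ be a standard logistic variable, which has mean zero and variance $\pi^2/3$, and put $L=e^{Y/(2n)}$. Then $(1+\zeta^{2n})^{-1}=\mathbb P(L>|\zeta|)$. The characteristic function of $G_n$ is therefore $\mathbb E\sin(tL)/(t\,\mathbb EL)$. At $t=\pi$, Taylor expansion gives $-\pi^2/(24n^2)+O(n^{-3})$, whereas the uniform distribution gives zero. Use (10) at time $\pi/\Delta$.

(c) We may take $\bar\eta=0$. The map $p(u)=A(1+iu)/(1-iu)$ sends the unit disk onto the right half-plane, and $p(\pm r)=\Gamma\pm i\Delta$. For every $f$ analytic in that half-plane, deformation of the contour gives
$$\int f(\Gamma+i\eta)\,\mu(d\eta)=\frac1{2i\Delta}\int_{\Gamma-i\Delta}^{\Gamma+i\Delta}f(p)\,dp=\frac A\Delta\int_{-r}^r\frac{f(p(u))}{(1-iu)^2}\,du.\tag{11}$$

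*Construction.* We apply rational Gauss quadrature to (11), following the approach used for Markov functions [22]. It suffices to treat large $n$.

Let $B$ be Zolotarev's product, with zeros $u_j$, and put $Q(u)=\prod(1-u_ju)$. The Gauss rule for the weight $Q^{-2}$ supplies nodes $x_j\in(-r,r)$ and weights $\omega_j>0$ such that
$$\int_{-r}^rf\,du=\sum_{j=1}^n\omega_jf(x_j)\quad\text{whenever }f=P/Q^2,\ \deg P\le2n-1.$$
The choice $f=1/(1-u_1u)$ shows that $\sum\omega_j\le C$.

For $|z|=1-1/n$, write
$$\frac1{z-u}=\frac{1-B(u)^2/B(z)^2}{z-u}+\frac{B(u)^2}{B(z)^2(z-u)}.$$
The rule integrates the first term exactly. Each factor of $B(z)$ has modulus at least $1-C/n$, so $|B(z)|\ge c$. The second term is therefore $O(\varrho_U^n)$ on $[-r,r]$. By Cauchy's formula, the rule has error $O(n^3\varrho_U^n)$ on every analytic function bounded by $C(1-|u|)^{-3}$ in the disk.

Set
$$p_j=p(x_j),\qquad c_j=\frac{A\,\omega_j}{\Delta(1-ix_j)^2}.\tag{12}$$
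The function $e_\lambda$ in (3) has positive real part and satisfies $e_\lambda(1)=1$. Hence $|e_\lambda(p(u))|\le C/(1-|u|)$ uniformly in $\lambda$. Applying the rule to (11) with $f=1$ and $f=e_\lambda$ gives
$$\sum c_j=1+O(n^3\varrho_U^n),\qquad \operatorname{Re}\sum c_je_\lambda(p_j)=\pi(1+\lambda^2)h(\lambda)+O(n^3\varrho_U^n).$$
Adjust $c_1$ so that $\sum c_j=1$, which preserves the second estimate. Its left side then equals $\pi(1+\lambda^2)\hat h(\lambda)$, with $\hat h$ as in (4). By Lemma 1, the model (5) has error at most $Cn^3\varrho_U^n$.

*Lower bound.* Send $g\in L^2(0,\infty)$ to
$$a(u)=\frac1{1-iu}\int_0^\infty g(s)e^{-p(u)s}\,ds.$$
By the Paley–Wiener theorem, this is a constant multiple of a unitary map onto the Hardy space $H^2$ of the disk. By (11),
$$\iint\varphi(t+s)g_1(t)g_2(s)\,dt\,ds=\frac A\Delta\int_{-r}^ra_1(u)a_2(u)\,du.$$
In the monomial basis, the last integral has the matrix $\big(\int_{-r}^ru^{j+l}du\big)_{j,l\ge0}$, a Hankel matrix of the kind studied by Widom [23]. It is the Gram matrix of the restriction map $\mathcal R:H^2\to L^2(-r,r)$. Hence $s_{n+1}(H_\varphi)=c\,s_{n+1}(\mathcal R)^2$.

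The number $s_{n+1}(\mathcal R)$ is the $n$-width of the unit ball of $H^2$, which contains the unit ball of $H^\infty$. The Fisher–Micchelli theorem gives
$$s_{n+1}(H_\varphi)\ge c\inf_{\deg B\le n}\int_{-r}^r|B|^2du.$$

For any such $B$, choose a subinterval of length $r/n$ containing a maximum point of $|B|$ on $[-r,r]$. The denominator of $B$ has logarithmic derivative at most $n/(1-r)$ in modulus, so its modulus varies there by a bounded factor. The numerator $P$ satisfies the polynomial inequality
$$\max|P|^2\le(n+1)^2\,\frac nr\int|P|^2du$$
on that subinterval. With Zolotarev's lower bound, this yields $s_{n+1}(H_\varphi)\ge cn^{-3}\varrho_U^n$. Inequality (6) then gives $\varepsilon_{2n+1}\ge cn^{-4}\varrho_U^n$. ∎

The least dimension that achieves error $\varepsilon$ is therefore
$$d(\varepsilon)\sim\frac{\mathbf K(\sqrt{1-k^2})}{\pi\,\mathbf K(k)}\,\ln(1/\varepsilon),\qquad\varepsilon\to0.$$
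For weak noise, the coefficient is asymptotic to $(4/\pi^2)\ln(4\Delta/\Gamma)$. The heterogeneity-induced oscillations shown in Ref. [1] for this distribution have $\Gamma/\Delta=0.11$, where $\varrho_U\approx0.25$.

The improved model differs little in form from the flat system of Ref. [1]. That system is (5) with nodes equally spaced on the semicircle $|p-\Gamma|=\Delta$. The nodes (12) lie on the arc $|p|=A$ with the same endpoints. Only the nodes and weights have changed.

## 6. Conclusions

We have bounded the size of mean-field models for QIF populations with Cauchy noise. An exact model exists precisely when the noise-smoothed heterogeneity is rational, and its least dimension is the degree of that function. The equations of Ref. [1] are therefore minimal for the distributions for which they were derived, and normal and uniform heterogeneities have no exact finite-dimensional model.

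For these two limits, a different choice of poles turns algebraic convergence into exponential convergence at the best possible rate. The role of noise differs between them. The optimal exponential rate is independent of the noise for normal heterogeneity, while for uniform heterogeneity the cost of each digit grows logarithmically as the noise weakens. More generally, when the heterogeneity has all moments, a pole model with at most two additional real variables nearly matches the accuracy of any nonlinear model.

Our error compares the model and the population under the same total current. It does not assert that trajectories remain close for all time once a feedback loop is closed. The constructions hold for every class of bounded currents, but their optimality is proved only when all amplitudes are admitted. We have not determined the best rates under a fixed bound on the current.
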